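# CONVERGENCE OF A LONG STEP PRIMAL-DUAL METHOD FOR CONVEX PROGRAMS WITHOUT A BOUNDEDNESS ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre, Kočvara, and Zowe showed that the accumulation points of an infeasible long step primal-dual interior-point method are optimal if the Newton systems are nonsingular and the iterates are bounded. We remove both assumptions by means of a new line search and a vanishing proximal term in the Newton matrix. For every convex program with $C^2$ constraints that has a KKT point, the entire primal-dual sequence converges to a KKT point. If the optimal value is finite and there is no duality gap, the objective values converge to it. Any fixed number of damped Mehrotra correctors may be used. For convex quadratic constraints with a KKT point, we prove iteration bounds that are polynomial in the number $m$ of constraints, the number of digits, and a measure of the starting point. For truss design with an explicit starting point, no proximal term is needed. Relative accuracy $\delta$ then takes $O(m^{3/4}\ln(m/\delta))$ iterations with one corrector and $O(\sqrt m\ln(m/\delta))$ iterations with $\lceil\ln m\rceil$ correctors.

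**Key words.** interior-point methods, convex programming, global convergence, predictor-corrector methods, truss topology design

**AMS subject classifications.** 90C25, 90C51

## 1. Introduction.

### 1.1. The problem and the results.

We consider the program

$$\text{minimize } c^Tx\quad\text{subject to}\quad g_i(x)\le 0\quad(1\le i\le m),\tag{1.1}$$

where the $g_i:\mathbb R^n\to\mathbb R$ are convex and twice continuously differentiable. Motivated by truss design, Jarre, Kočvara, and Zowe [10] solve (1.1) by damped Newton steps for the perturbed KKT conditions. Their main result [10, Theorem 4.2] says that, for $C^3$ constraints, all accumulation points are optimal under two hypotheses:

(A) the Newton matrix is nonsingular at all interior points;

(B) the sequence of iterates is bounded.

Both are verified in [10] for the truss problem. For general programs, the authors single out (B) as the weakness of their theorem. Hypothesis (A) is restrictive as well: it fails at $x=0$ for the single constraint $x^4-1\le0$. The theorem gives neither a rate nor convergence of the sequence. It also does not cover a corrector that acts on the nonlinear equations.

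We keep the form of the Newton system and the wide neighborhood of [10]. We replace the line search, adjust the slacks after each step, and allow a proximal term in the matrix. For the resulting method we prove the following.

* **General constraints** (Theorem 4.2, with the proximal term). The duality parameter always tends to zero. The whole sequence converges to a KKT point if and only if a KKT point exists. Neither (A), nor (B), nor Slater's condition is assumed, and both solution sets may be unbounded. If the optimal value is finite and there is no duality gap, the objective values converge to it even when no KKT point exists.
* **Quadratic constraints** (Theorem 4.3). Assume (A) and the existence of a KKT point. From a sufficiently large infeasible starting point, the method with $p\ge0$ correctors and no proximal term reduces the duality parameter by a factor $\delta$ in $O(m^{(p+2)/(2p+2)}\ln(1/\delta))$ iterations. With a sufficiently small proximal term, (A) is not needed and the sequence converges, at the cost of a factor of at most $O(\ln^2(1/\delta))$.
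* **Truss design** (Corollary 5.1). For an explicit starting point, the bound is independent of the geometry, the material, and the loads.

We make no claim about the original line search of [10]. The undamped corrector and the different step lengths of [10] are covered only when they pass our acceptance test. We prove no iteration bound for nonquadratic constraints.

### 1.2. Notation.

We write $e$ for the vector of ones, $S=\operatorname{diag}(s)$, $T=\operatorname{diag}(t)$, and $\|\cdot\|$ for the Euclidean norm. For a positive semidefinite matrix $B$, let

$$\|h\|_B=(h^TBh)^{1/2},\qquad \|d\|_B^*=\sup\{d^Th\mid\|h\|_B\le1\}.$$

The second quantity is finite exactly when $d$ lies in the range of $B$. The Lagrangian is $L(x,t)=c^Tx+t^Tg(x)$, and $v$ is the optimal value of (1.1). The letter $C$ denotes positive constants that depend only on the parameters $\sigma$ and $\gamma$ of the method. Constants called $M$ may depend on the problem and the run, but not on the iteration index $k$.

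### 1.3. Outline.

Section 2 reviews earlier work and defines the method. Section 3 bounds the step length for quadratic constraints. The two theorems are proved in section 4, and section 5 treats the truss problem.

## 2. A regularized primal-dual method.

Global convergence of infeasible primal-dual methods for nonlinear convex problems has been studied by Anstreicher and Vial [2], Wang, Monteiro, and Pang [21], and Ralph and Wright [15], under regularity conditions that go beyond solvability. Andersen and Ye [1] obtain boundedness by passing to a homogeneous model, and a polynomial bound under a scaled Lipschitz condition. Haeser, Hinder, and Ye [7] determine when the multipliers stay bounded. Hamad and Hinder [8] prove an $\tilde O(\delta^{-2/3})$ bound for a barrier method, given Lipschitz derivatives and a strictly feasible starting point. Their bound and our results do not imply one another.

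Convergence of the whole sequence cannot be deduced from closeness to the central path, because that path need not converge for smooth convex data [4]. Convergence under solvability alone is known for proximal methods that solve a minimization or complementarity subproblem at each step [18, 19], and for regularized homotopy paths [23]. We are not aware of such a result for a long step primal-dual interior-point method applied to (1.1). Proximal terms in the Newton matrix are used for linearly constrained quadratic programs by Friedlander and Orban [6] and by Pougkakiotis and Gondzio [14]. The latter prove a bound of order $n^4\ln(1/\delta)$. Our Lyapunov function is that of Attouch and Svaiter [3] for a regularized Newton flow, with the complementarity gap added.

Quadratic constraints can also be rewritten as cone constraints. Infeasible wide neighborhood methods are then polynomial [16], with $O(m\ln(1/\delta))$ iterations in [22]. A self-dual embedding gives $O(\sqrt m\ln(1/\delta))$ [13], and the barrier of Song and Zhang [20] gives a bound of order $\sqrt n$ up to logarithms. We do not improve the last two bounds. Theorem 4.3 concerns the Newton system of nonlinear programming itself, with an infeasible start, a wide neighborhood, and no reformulation. We know of no earlier polynomial bound for general convex quadratic constraints in this setting.

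Put $z=(x,t)$ and

$$F(z,s)=\begin{pmatrix}c+\nabla g(x)t\\-g(x)-s\end{pmatrix}.$$

The KKT conditions of (1.1) are

$$F(z,s)=0,\qquad s^Tt=0,\qquad s,t\ge0.\tag{2.1}$$

We call $z$ a KKT point if (2.1) holds with $s=-g(x)$. The KKT points are the saddle points of $L$ on $\mathbb R^n\times\mathbb R^m_+$, and they form a convex set $Z^*$.

The method has parameters $\sigma\in(0,1)$, $\gamma\in(0,\frac12]$, $\kappa\ge0$, and an integer $p\ge0$. It also uses fixed symmetric matrices $Q_i$ with

$$0\preceq Q_i\preceq\nabla^2g_i(x)\quad\text{for all }x.\tag{2.2}$$

The choice $Q_i=0$ is always possible, so (2.2) is no restriction. For a quadratic constraint we take $Q_i=\nabla^2g_i$. We write $Q(t)=\sum t_iQ_i$.

### 2.1. The duality parameter.

Each iterate comes with a parameter $\mu\in(0,\mu_0]$, and $(s,t)$ lies in the wide neighborhood (compare [10, 11])

$$\mathcal N(\mu)=\{(s,t)>0\mid s_it_i\ge\gamma\mu\ \text{ for all } i,\quad s^Tt\le2m\mu\}.$$

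The weight of the proximal term is

$$\varepsilon=\varepsilon(\mu)=\kappa\mu\left(1+\tfrac13\ln\frac{\mu_0}{\mu}\right)^3.$$

On $(0,\mu_0]$ the function $\varepsilon(\mu)$ is nondecreasing and $\varepsilon(\mu)/\mu$ is nonincreasing.

A step of length $\rho\in(0,1]$ leads to $\mu_+=(1-\rho+\sigma\rho)\mu$ and $\varepsilon_+=\varepsilon(\mu_+)$. Hence

$$\frac{\mu_+}{\mu}\ge\max\{\sigma,1-\rho\},\qquad 1-\rho\le(1-\sigma\rho)\frac{\mu_+}{\mu},\qquad\frac{\mu_+}{\mu}\,\varepsilon\le\varepsilon_+\le\varepsilon.\tag{2.3}$$

### 2.2. The linear systems.

At the current point let $F=F(z,s)$, $J=\nabla g(x)^T$, and $H=\sum t_i\nabla^2g_i(x)$. For $\xi=(\xi_x,\xi_t,\xi_s)$, write $\xi_z=(\xi_x,\xi_t)$ and

$$K\xi=\begin{pmatrix}(H+\varepsilon I)\xi_x+J^T\xi_t\\-J\xi_x+\varepsilon\xi_t-\xi_s\\S\xi_t+T\xi_s\end{pmatrix}.$$

The Newton direction $\Delta$ solves

$$K\Delta=\begin{pmatrix}-F\\\sigma\mu e-St\end{pmatrix}.\tag{2.4}$$

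For $\kappa=0$ this is system (2.4) of [10], with target value $\sigma\mu$. We measure directions $\xi$ and right-hand sides $b=(b_1,b_2,b_3)$ by

$$\|\xi\|_K^2=\xi_x^TH\xi_x+\varepsilon\|\xi_z\|^2+\sum_i\Big(\frac{s_i}{t_i}\xi_{t,i}^2+\frac{t_i}{s_i}\xi_{s,i}^2\Big),$$

$$|b|_K^2=\big(\|b_1\|^*_{H+\varepsilon I}\big)^2+\sum_i\Big(\frac{t_i}{s_i}b_{2,i}^2+\frac{b_{3,i}^2}{s_it_i}\Big).$$

**LEMMA 2.1.** *Let $(s,t)\in\mathcal N(\mu)$. Then $\|\xi\|_K\le3|K\xi|_K$ for all $\xi$. In particular, $K$ is nonsingular if $\kappa>0$. Every solution of (2.4) satisfies*

$$F^T\Delta_z\le\frac{m\mu}{\gamma}-\frac12\|\Delta\|_K^2.\tag{2.5}$$

*Proof.* Let $b=K\xi$. Then

$$b_1^T\xi_x+b_2^T\xi_t=\xi_x^TH\xi_x+\varepsilon\|\xi_z\|^2-\xi_s^T\xi_t,$$

$$\sum_i\frac{b_{3,i}^2}{s_it_i}=\sum_i\Big(\frac{s_i}{t_i}\xi_{t,i}^2+\frac{t_i}{s_i}\xi_{s,i}^2\Big)+2\xi_s^T\xi_t.$$

Adding twice the first identity to the second gives

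$$\|\xi\|_K^2\le2(b_1^T\xi_x+b_2^T\xi_t)+\sum_i\frac{b_{3,i}^2}{s_it_i}.\tag{2.6}$$

If $|b|_K$ is finite, the right-hand side is at most $2|b|_K\|\xi\|_K+|b|_K^2$, so $\|\xi\|_K\le(1+\sqrt2)|b|_K$. For $\varepsilon>0$, $\|\cdot\|_K$ is a norm, and nonsingularity follows. Finally,

$$\sum_i\frac{(\sigma\mu-s_it_i)^2}{s_it_i}\le\frac{m\mu}\gamma+2m\mu\le\frac{2m\mu}{\gamma},$$

so (2.6) with $\xi=\Delta$ gives (2.5). ∎

### 2.3. The corrector steps.

The terms neglected in the linearization are

$$R(\xi)=\begin{pmatrix}\nabla g(x+\xi_x)(t+\xi_t)-J^T(t+\xi_t)-H\xi_x\\g(x)+J\xi_x-g(x+\xi_x)\\(\xi_{s,i}\,\xi_{t,i})_i\end{pmatrix}.$$

For a given $\rho$, put $\xi^{-1}=0$ and

$$\xi^j=\rho\Delta-K^{-1}R(\xi^{j-1})\qquad(0\le j\le p).\tag{2.7}$$

Thus $\xi^0=\rho\Delta$ is the damped Newton step. For quadratic constraints, $\xi^1=\rho\Delta-\rho^2K^{-1}R(\Delta)$. This is Mehrotra's corrector [12] as extended in [10, section 2.2], with the damping factor $\lambda=\rho$ discussed there. Repeated correctors with one factorization go back to [5].

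With $\xi=\xi^p$ and $a=R(\xi^p)-R(\xi^{p-1})$, the *trial point* for $\rho$ is

$$z_+=z+\xi_z,\qquad s_+=s+\xi_s+a_2.\tag{2.8}$$

The term $a_2$ lets the slacks absorb the remaining curvature of the constraints, as in [1, 15]. Writing $F_+=F(z_+,s_+)$ and substituting (2.4) and (2.7), we obtain

$$F_+=(1-\rho)F-\varepsilon\xi_z+\begin{pmatrix}a_1\\0\end{pmatrix},\tag{2.9}$$

$$s_{+,i}\,t_{+,i}=(1-\rho)s_it_i+\sigma\rho\mu+a_{3,i}+t_{+,i}\,a_{2,i}.\tag{2.10}$$

### 2.4. The line search.

For any $\rho\in(0,1]$ and any point $(z_+,s_+)$, not necessarily the trial point, define

$$d=F_+-(1-\rho)F+\varepsilon_+(z_+-z),$$

$$\Gamma=s_+^Tt_+-(1-\rho)s^Tt+F_+^T(z_+-z)+\tfrac12\varepsilon_+\|z_+-z\|^2,$$

$$B=\begin{pmatrix}Q(t)+\varepsilon I&0\\0&\varepsilon I\end{pmatrix}.$$

We call $(\rho,z_+,s_+)$ *admissible* if it passes three tests:

(L1) $(s_+,t_+)\in\mathcal N(\mu_+)$;

(L2) $\|d\|_B^*\le\rho\sqrt{m\mu}$;

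(L3) $\Gamma\le\rho\left(3m\mu/\gamma-\frac14\|\Delta\|_K^2\right)$.

All three use only known quantities. Nevertheless, Lemma 4.1 will show that they control a gap function that involves the unknown solution.

**ALGORITHM 2.2.**

INPUT: *A point $x^0$, a number $\mu_0>0$, and $(s^0,t^0)\in\mathcal N(\mu_0)$.*

For $k=0,1,\dots$:

1) *Solve (2.4) at $(z^k,s^k,\mu_k)$.*
2) *Find the first $\hat\rho_k$ among $1,\frac12,\frac14,\dots$ whose trial point (2.8) is admissible.*
3) *Choose any admissible $(\rho_k,z^{k+1},s^{k+1})$ with $\rho_k\ge\hat\rho_k$, for example the one just found.*
4) *Set $\mu_{k+1}=(1-\rho_k+\sigma\rho_k)\mu_k$.*

We omit a stopping test and study the infinite sequence. Arbitrary $s^0,t^0>0$ can be used by taking $\mu_0=(s^0)^Tt^0/m$ and $\gamma$ small enough. Step 3 leaves room for heuristics such as different step lengths in $s$ and $t$.

We record a sufficient condition for a trial point to pass (L1):

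$$\rho\le\tfrac12,\qquad t_+>0,\qquad|a_{3,i}+t_{+,i}\,a_{2,i}|\le\tfrac12\sigma\rho\,s_it_i\quad\text{for all }i.\tag{2.11}$$

Indeed, (2.10) then gives $s_{+,i}t_{+,i}\ge(1-\rho-\frac12\sigma\rho)\gamma\mu+\sigma\rho\mu\ge\gamma\mu_+$, so that $s_+>0$. It also gives

$$s_+^Tt_+\le(1-\rho)s^Tt+2\sigma\rho m\mu\le2m\mu_+.\tag{2.12}$$

**LEMMA 2.3.** *Let $\kappa>0$, and let $\mathcal C$ be a compact set of triples $(z,s,\mu)$ with $0<\mu\le\mu_0$ and $(s,t)\in\mathcal N(\mu)$. There is $\bar\rho\in(0,1]$ such that, at each point of $\mathcal C$, the trial points for all $\rho\le\bar\rho$ are admissible.*

*Proof.* All estimates are uniform on $\mathcal C$. By Lemma 2.1 and continuity, $K^{-1}$ and $\Delta$ are bounded. The numbers $s_i,t_i,\mu,\varepsilon$ are bounded away from zero. Uniform continuity of the Hessians on compact sets gives $R(\xi)=o(\|\xi\|)$.

Hence $\xi^j=\rho\Delta+o(\rho)$ for $0\le j\le p$, and $a=o(\rho)$. So (2.11) holds for small $\rho$. From (2.9) and $|\varepsilon_+-\varepsilon|\le\rho\varepsilon$ we get $d=o(\rho)$, which gives (L2). Finally, $\Gamma=\rho(\sigma m\mu+F^T\Delta_z)+o(\rho)$. Thus (L3) follows from (2.5) and $\sigma<2/\gamma$. ∎

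## 3. The special structure of quadratic constraints.

In this section all $g_i$ are quadratic, so that $H=Q(t)$ and $\|\xi_z\|_B\le\|\xi\|_K$. For $\kappa=0$ we require that

$$\text{no } h\ne0\text{ satisfies } Q_ih=0\text{ and }\nabla g_i(0)^Th=0\text{ for all }i.\tag{3.1}$$

This is hypothesis (A) for such problems. If $K\xi=0$, Lemma 2.1 gives $\xi_s=\xi_t=0$ and $Q_i\xi_x=0$ for all $i$. The second block row then gives $\nabla g_i(0)^T\xi_x=0$, so $\xi=0$ by (3.1). Conversely, a vector $h$ violating (3.1) yields the null vector $(h,0,0)$.

Put

$$N=\max\{1,\|\Delta\|_K/\sqrt\mu\},\qquad q=\frac{p+2}{p+1}.$$

The next bound involves no norm of the data.

**LEMMA 3.1.** *Let the constraints be quadratic, $(s,t)\in\mathcal N(\mu)$, and $K$ nonsingular. Then the trial point is admissible whenever $0<\rho\le\frac{\sigma\gamma}{400}N^{-q}$.*

*Proof.* We have $R(\xi)=P(\xi,\xi)$ for the bilinear map

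$$P(\xi,\zeta)=\Big(\sum_i\xi_{t,i}Q_i\zeta_x,\ \ \big(-\tfrac12\xi_x^TQ_i\zeta_x\big)_i,\ \ (\xi_{s,i}\zeta_{t,i})_i\Big).$$

Since $s_it_i\ge\gamma\mu$,

$$|\xi_{t,i}|/t_i\le\|\xi\|_K/\sqrt{\gamma\mu}.\tag{3.2}$$

The Cauchy–Schwarz inequality gives $\sum t_i|h^TQ_i\zeta_x|\le\|h\|_H\|\zeta_x\|_H$. Let $X=\|\xi\|_K\|\zeta\|_K/\sqrt{\gamma\mu}$. The three blocks of $P=P(\xi,\zeta)$ then satisfy $\|P_1\|^*_{H+\varepsilon I}\le X$ and

$$\Big(\sum_i\frac{t_i}{s_i}P_{2,i}^2\Big)^{1/2}\le\frac{\sum t_i|P_{2,i}|}{\sqrt{\gamma\mu}}\le\frac X2,\qquad\Big(\sum_i\frac{P_{3,i}^2}{s_it_i}\Big)^{1/2}\le\frac{\sum|P_{3,i}|}{\sqrt{\gamma\mu}}\le X.$$

Consequently,

$$|P(\xi,\zeta)|_K\le\frac{3}{2\sqrt{\gamma\mu}}\|\xi\|_K\|\zeta\|_K.\tag{3.3}$$

Let $\tau=\rho\|\Delta\|_K/\sqrt{\gamma\mu}$. By assumption, $\tau\le\frac{\sigma\sqrt\gamma}{400}N^{-1/(p+1)}$. Therefore

$$\tau\le\tfrac1{400},\qquad(18\tau)^{p+1}N\le\tfrac1{20}\sigma\sqrt\gamma.$$

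Induction in (2.7), using Lemma 2.1 and (3.3), gives

$$\|\xi^j\|_K\le2\rho\|\Delta\|_K\le\frac{\sqrt{\gamma\mu}}{200},\qquad|R(\xi^j)|_K\le6\tau\rho\|\Delta\|_K\qquad(-1\le j\le p).\tag{3.4}$$

Since $R(\xi)-R(\zeta)=P(\xi-\zeta,\xi)+P(\zeta,\xi-\zeta)$, we also have

$$|R(\xi^j)-R(\xi^{j-1})|_K\le6\tau\|\xi^j-\xi^{j-1}\|_K,\qquad\|\xi^{j+1}-\xi^j\|_K\le18\tau\|\xi^j-\xi^{j-1}\|_K.$$

It follows that

$$|a|_K\le\tfrac13(18\tau)^{p+1}\rho\|\Delta\|_K\le\tfrac1{60}\sigma\rho\sqrt{\gamma\mu}.\tag{3.5}$$

*Test* (L1). By (3.2) and (3.4), $0<t_+\le2t$. Hence

$$|a_{3,i}+t_{+,i}\,a_{2,i}|\le3\sqrt{s_it_i}\,|a|_K\le\tfrac1{20}\sigma\rho\,s_it_i,$$

and (2.11) holds.

*Test* (L2). By (2.9), $d=(a_1,0)+(\varepsilon_+-\varepsilon)\xi_z$. Since $|\varepsilon_+-\varepsilon|\le\rho\varepsilon$, the bounds (3.4) and (3.5) give

$$\|d\|_B^*\le|a|_K+\rho\|\xi\|_K\le\rho\sqrt\mu.$$

*Test* (L3). The last estimate and (3.4) give $d^T\xi_z\le\rho\mu$. Substituting $F_+=(1-\rho)F+d-\varepsilon_+\xi_z$ in $\Gamma$ and using (2.12), we find

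$$\Gamma\le2\sigma\rho m\mu+\rho\mu+(1-\rho)F^T\xi_z.\tag{3.6}$$

Write $\xi=\rho\Delta+\zeta$, where $K\zeta=b:=-R(\xi^{p-1})$. Multiply the first two block rows of (2.4) by $\zeta_z$, multiply those of $K\zeta=b$ by $\Delta_z$, and add. The terms containing $J$ cancel, and

$$-F^T\zeta_z+b_1^T\Delta_x+b_2^T\Delta_t=2\zeta_z^TB\Delta_z-\zeta_t^T\Delta_s-\zeta_s^T\Delta_t.$$

The right-hand side has modulus at most $2\|\zeta\|_K\|\Delta\|_K$. By Lemma 2.1 and (3.4),

$$|F^T\zeta_z|\le7|b|_K\|\Delta\|_K\le42\tau\rho\|\Delta\|_K^2\le\tfrac18\rho\|\Delta\|_K^2.$$

With (2.5) and $\rho\le\frac14$, this yields

$$(1-\rho)F^T\xi_z\le\rho\Big(\frac{m\mu}\gamma-\frac38\|\Delta\|_K^2+\frac18\|\Delta\|_K^2\Big).$$

Since $2\sigma+1\le2/\gamma$, (3.6) implies (L3). ∎

## 4. Convergence analysis.

Quantities at iteration $k$ carry the index $k$. For a reference point $\bar z=(y,u)$ with $u\ge0$, define

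$$V_k(\bar z)=(s^k)^Tt^k+(F^k)^T(z^k-\bar z),\qquad U_k(\bar z)=V_k(\bar z)+\tfrac12\varepsilon_k\|z^k-\bar z\|^2.$$

We drop the argument when it is clear. Note that $V_k$ is affine in $\bar z$.

**LEMMA 4.1.** *Let $G^k=F^k+\varepsilon_k(z^k-\bar z)$. For any sequence of admissible steps,*

$$V_k\ge L(x^k,u)+u^Ts^k-L(y,t^k)+\tfrac12\|x^k-y\|^2_{Q(t^k)},\tag{4.1}$$

$$U_{k+1}\le(1-\rho_k)V_k+\tfrac12\varepsilon_{k+1}\|z^k-\bar z\|^2+\rho_k\Big(\frac{3m\mu_k}\gamma+\sqrt{m\mu_k}\,\|z^k-\bar z\|_{B_k}-\frac14\|\Delta^k\|_K^2\Big),\tag{4.2}$$

$$G^{k+1}=(1-\rho_k)G^k+\vartheta_k(z^k-\bar z)+d^k\quad\text{with}\quad0\le\vartheta_k\le\rho_k\varepsilon_k.\tag{4.3}$$

*Proof.* We omit the index $k$. Inserting the definition of $F$ gives

$$V=c^T(x-y)+u^T(g(x)+s)-t^T\big(g(x)+J(y-x)\big).\tag{4.4}$$

By (2.2), $g_i(x)+\nabla g_i(x)^T(y-x)\le g_i(y)-\frac12\|x-y\|_{Q_i}^2$. This proves (4.1).

Next, the definitions of $\Gamma$ and $d$ give

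$$\begin{aligned}V_+-(1-\rho)V&=\Gamma-\tfrac12\varepsilon_+\|z_+-z\|^2+\big(d-\varepsilon_+(z_+-z)\big)^T(z-\bar z)\\&=\Gamma+d^T(z-\bar z)-\tfrac12\varepsilon_+\big(\|z_+-\bar z\|^2-\|z-\bar z\|^2\big).\end{aligned}$$

Now (L2) and (L3) yield (4.2). Relation (4.3) restates the definition of $d$, with $\vartheta=\varepsilon_+-(1-\rho)\varepsilon$. The bounds on $\vartheta$ follow from (2.3). ∎

We use two elementary facts about nonnegative sequences $\pi_k$. First,

$$\pi_{k+1}\le(1-\rho_k)\pi_k+M\rho_k\sqrt{\mu_k}\ \text{ for all }k\quad\Longrightarrow\quad\pi_k\le\max\Big\{\frac{\pi_0}{\sqrt{\mu_0}},\frac M\sigma\Big\}\sqrt{\mu_k}.\tag{4.5}$$

This follows by induction from $(1-\rho_k+\sigma\rho_k)\sqrt{\mu_k}\le\sqrt{\mu_{k+1}}$. Second, if $\sum\rho_k=\infty$ and $0<\beta\le1$, then

$$\pi_{k+1}\le(1-\beta\rho_k)\pi_k+\rho_k\eta_k\ \text{ for large }k\quad\Longrightarrow\quad\limsup\pi_k\le\beta^{-1}\limsup\eta_k.\tag{4.6}$$

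Indeed, for $\eta>\limsup\eta_k$, the positive part of $\pi_k-\eta/\beta$ eventually shrinks by the factor $1-\beta\rho_k$ at each step.

We can now prove the main result.

**THEOREM 4.2.** *Let the $g_i$ be convex and $C^2$ on $\mathbb R^n$, and let $\kappa>0$.*

(a) *Algorithm 2.2 is well defined, $\mu_k\to0$, and $(s^k)^Tt^k\to0$.*

(b) *If (1.1) has a KKT point, then $(x^k,t^k,s^k)$ converges to a solution of (2.1), and $\|F^k\|=O(\sqrt{\mu_k})$. If it has none, then $(x^k,t^k)$ is unbounded.*

(c) *Suppose that $v$ is finite and $v=\sup_{u\ge0}\inf_xL(x,u)$. Then $g(x^k)+s^k\to0$ and $c^Tx^k\to v$. In particular, every accumulation point of $x^k$ is optimal.*

(d) *If the set of optimal solutions is nonempty and bounded, then the conclusions of* (c) *hold, and the distance from $x^k$ to this set tends to zero.*

*Proof.* (a) Lemma 2.3, applied to a single point, shows that step 2 terminates. It remains to prove $\sum\rho_k=\infty$, which is equivalent to $\mu_k\to0$. Suppose that $\sum\rho_k<\infty$. Then $\mu_k\ge\mu_\infty>0$ and $\varepsilon_k\ge\varepsilon_\infty>0$ for all $k$.

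Take $\bar z=(x^0,0)$ and $M=\|(c,g(x^0))\|$. By (4.1),

$$V_k\ge-M\|z^k-\bar z\|+\tfrac12\|x^k-x^0\|^2_{Q(t^k)}.$$

Since $M\|z^k-\bar z\|\le M^2/\varepsilon_\infty+\frac14\varepsilon_k\|z^k-\bar z\|^2$, we obtain

$$W_k:=U_k+\frac{M^2}{\varepsilon_\infty}+1\ \ge\ 1+\tfrac14\|z^k-\bar z\|_{B_k}^2\ \ge\ \|z^k-\bar z\|_{B_k}.$$

In particular, $-V_k\le MW_k/\sqrt{\varepsilon_\infty}$. Thus (4.2) gives $W_{k+1}\le(1+M'\rho_k)W_k$ for some $M'$. Hence $W_k$ is bounded, and so is $z^k$.

By (L2), the second block of $d^k$ has norm at most $\rho_k\sqrt{m\mu_k\varepsilon_k}$. The second block of (4.3) therefore gives

$$\|G_2^{k+1}\|\le(1-\rho_k)\|G_2^k\|+\rho_k\big(\varepsilon_k\|z^k-\bar z\|+\sqrt{m\mu_k\varepsilon_k}\big).\tag{4.7}$$

So $g(x^k)+s^k$ is bounded, and hence $s^k$ is bounded. Because $s_i^kt_i^k\ge\gamma\mu_\infty$, all $s_i^k$ and $t_i^k$ are bounded away from zero. The iterates thus lie in a compact set as in Lemma 2.3. Then $\rho_k\ge\bar\rho/2$ for all $k$, a contradiction.

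(b) Suppose first that $z^k$ is bounded. Then $B_k$ is bounded, and (L2) gives $\|d^k\|\le M\rho_k\sqrt{\mu_k}$. Also $\varepsilon_k=O(\sqrt{\mu_k})$. From (4.3) with $\bar z=0$ and (4.5), we obtain $\|F^k\|=O(\sqrt{\mu_k})$. By (a), every accumulation point of $z^k$ then lies in $Z^*$. This proves the last assertion of (b).

Now let $\bar z\in Z^*$. By (4.1) and the saddle point property,

$$V_k\ge0,\qquad\|z^k-\bar z\|^2_{B_k}\le2U_k.\tag{4.8}$$

Put

$$l_k=\ln(\mu_0/\mu_k),\qquad\omega_k=(1+l_k/3)^{-3/2},\qquad W_k=\frac{U_k}{\varepsilon_k}+\frac m\kappa.$$

Then $m\mu_k/\varepsilon_k=\omega_k^2m/\kappa\le\omega_kW_k$ and $\sqrt{2m\mu_kU_k}/\varepsilon_k\le\omega_kW_k$. By (2.3),

$$\frac{1-\rho_k}{\varepsilon_{k+1}}\le\frac{1-\sigma\rho_k}{\varepsilon_k},\qquad\frac1{\varepsilon_k}\le\frac1{\varepsilon_{k+1}}\le\frac1{\sigma\varepsilon_k}.$$

Dividing (4.2) by $\varepsilon_{k+1}$, we therefore get

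$$W_{k+1}\le(1+C\rho_k\omega_k)W_k-\frac{\rho_k}{\varepsilon_k}\Big(\sigma V_k+\frac14\|\Delta^k\|_K^2\Big).\tag{4.9}$$

We have $(1-\sigma)\rho_k\le l_{k+1}-l_k\le\ln(1/\sigma)$. Hence $\omega_k\le C\omega_{k+1}$, and

$$\sum_k\rho_k\omega_k\le C\sum_k(l_{k+1}-l_k)\,\omega_{k+1}\le C\int_0^\infty(1+l/3)^{-3/2}\,dl<\infty.$$

Divide (4.9) by $\prod_{j\le k}(1+C\rho_j\omega_j)$ and sum over $k$. This shows that $W_k$ converges and that

$$W_k\le CW_0,\qquad\sum_k\frac{\rho_k}{\varepsilon_k}\big(V_k+\|\Delta^k\|_K^2\big)\le CW_0.\tag{4.10}$$

Since $W_k\ge\frac12\|z^k-\bar z\|^2$, the sequence $z^k$ is bounded, and the first paragraph of (b) applies.

To prove convergence, choose $z^\circ$ in the relative interior of $Z^*$. By (4.10) and $\sum\rho_k=\infty$, we have $V_k(z^\circ)/\varepsilon_k\to0$ along a subsequence. Passing to a further subsequence, we may assume $z^k\to z^*\in Z^*$.

Write $z^\circ=\lambda z^*+(1-\lambda)z'$ with $z'\in Z^*$ and $0<\lambda<1$. Since $V_k$ is affine and is nonnegative on $Z^*$, we have $0\le V_k(z^*)\le V_k(z^\circ)/\lambda$. Consequently,

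$$\frac{U_k(z^*)}{\varepsilon_k}=\frac{V_k(z^*)}{\varepsilon_k}+\frac12\|z^k-z^*\|^2$$

tends to zero along the subsequence. By (4.9) with $\bar z=z^*$, this quantity converges along the whole sequence. Hence $z^k\to z^*$. Since $F^k\to0$, also $s^k\to-g(x^*)$.

(c) Given $\eta>0$, choose a feasible $y$ with $c^Ty\le v+\eta$, and $u\ge0$ with $\inf_xL(x,u)\ge v-\eta$. For $\bar z=(y,u)$, (4.1) gives

$$V_k+2\eta\ge0,\qquad W_k:=U_k+2\eta\ge\tfrac12\|z^k-\bar z\|^2_{B_k}.$$

Let $\beta=(1-\sigma)/4$ and $\lambda_k=l_{k+1}-l_k$, with $l_k$ as above. As soon as $l_k\ge3$,

$$\frac{\varepsilon_{k+1}}{\varepsilon_k}=\exp(-\lambda_k)\Big(1+\frac{\lambda_k}{3+l_k}\Big)^3\le\exp(-\lambda_k/2)\le1-\beta\rho_k.$$

Using $\sqrt{2m\mu_kW_k}\le\frac12\beta W_k+m\mu_k/\beta$ in (4.2), we obtain for large $k$

$$W_{k+1}\le(1-\tfrac12\beta\rho_k)W_k+\rho_k(2\eta+Cm\mu_k).$$

By (4.6), $\limsup W_k\le4\eta/\beta$.

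In particular, $\varepsilon_k\|z^k-\bar z\|^2$ is bounded, so $\varepsilon_k\|z^k-\bar z\|\to0$. Inequality (4.7) holds for every reference point. With (4.6) it gives $G_2^k\to0$, and hence $g(x^k)+s^k\to0$. The choice of $u$ and (4.1) imply

$$v-\eta\le c^Tx^k+u^T(g(x^k)+s^k)\le c^Ty+V_k\le v+\eta+W_k.$$

Letting $k\to\infty$ and then $\eta\to0$ proves $c^Tx^k\to v$.

(d) A convex program whose solution set is nonempty and bounded has no duality gap [17, Theorem 30.4], so (c) applies. The convex function $\max\{c^Tx-v,g_1(x),\dots,g_m(x)\}$ has a nonempty bounded level set. All its level sets are therefore bounded [17, Corollary 8.7.1]. By (c), $x^k$ is bounded and all its accumulation points are optimal. ∎

For quadratic constraints, the negative term in (4.2) yields an iteration bound. By Lemma 3.1, a step can be short only if the Newton direction is long. By (4.2), long directions cannot occur often. We therefore bound the step lengths on average instead of one at a time.

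**THEOREM 4.3.** *Let the $g_i$ be convex quadratic, let $z^*$ be a KKT point, and put $\chi=U_0(z^*)/\mu_0$. Let $\Lambda=\ln(1/\delta)\ge1$ and $q=(p+2)/(p+1)$.*

(a) *Let $\kappa=0$ and assume (3.1). Then Algorithm 2.2 is well defined, and $\mu_k\le\delta\mu_0$ after at most*

$$C\,(m+\chi)^{q/2}\Lambda$$

*iterations. For all $k$ we have $V_k(z^*)\le C(m+\chi)\mu_k$, and there is $\theta_k\in[0,\mu_k/\mu_0]$ with*

$$g(x^k)+s^k=\theta_k\big(g(x^0)+s^0\big),$$

$$0\le c^Tx^k-v+\theta_k(t^*)^T\big(g(x^0)+s^0\big)\le C(m+\chi)\mu_k.$$

(b) *Let $\kappa>0$. Then the conclusions of Theorem* 4.2(b) *hold, and $\mu_k\le\delta\mu_0$ after at most $C(m+\chi)^{q/2}\Lambda^{1+q}$ iterations.*

*Proof.* In both cases $K$ is nonsingular, and Lemma 3.1 gives $\rho_kN_k^q\ge\sigma\gamma/800$. Suppose that $\mu_k>\delta\mu_0$ for all $k<\bar k$. Then

$$\sum_{k<\bar k}\rho_k\le1+\frac{\Lambda}{1-\sigma}\le C\Lambda.$$

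Let $D=\sum_{k<\bar k}\rho_kN_k^2$. Hölder's inequality gives

$$\frac{\sigma\gamma}{800}\,\bar k\le\sum_{k<\bar k}\rho_kN_k^q\le(C\Lambda)^{1-q/2}D^{q/2}.\tag{4.11}$$

It remains to bound $D$. We take $\bar z=z^*$.

(a) Here $U_k=V_k$, and (4.8) remains valid. Insert $\sqrt{2m\mu_kV_k}\le\frac12\sigma V_k+m\mu_k/\sigma$ in (4.2) and divide by $\mu_{k+1}$. This gives

$$\frac{V_{k+1}}{\mu_{k+1}}\le\Big(1-\frac{\sigma\rho_k}2\Big)\frac{V_k}{\mu_k}+Cm\rho_k-\frac{\rho_k\|\Delta^k\|_K^2}{4\mu_k}.\tag{4.12}$$

By induction, $V_k/\mu_k\le C(m+\chi)$. Summing (4.12) and using $V_k\ge0$, we obtain $D\le C(\chi+m\Lambda)$. The iteration bound follows from (4.11).

Since $\varepsilon_k=0$, test (L2) forces the second block of $d^k$ to vanish. The formula for $g(x^k)+s^k$ therefore holds with $\theta_k=\prod_{j<k}(1-\rho_j)\le\mu_k/\mu_0$. By the saddle point property and (4.1),

$$0\le L(x^k,t^*)+(t^*)^Ts^k-v\le V_k,$$

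which gives the last assertion.

(b) In (4.10) we have $\kappa W_0=m+\chi$. Moreover, $\varepsilon_k/\mu_k\le C\kappa\Lambda^3$ for $k<\bar k$. Hence $D\le C(m+\chi)\Lambda^3$, and (4.11) completes the proof. ∎

*Remark* (the starting point). Let $\ell_i=-g_i(x^*)+\frac12\|x^0-x^*\|^2_{Q_i}$. For quadratic constraints, (4.4) reads

$$V_0=\tfrac12\|x^0-x^*\|^2_{Q(t^*)}+(t^*)^Ts^0+(t^0)^T\ell.$$

Choose $t^0=\bar te$, $s^0=\bar se$, and $\mu_0=\bar s\bar t$, with positive numbers $\bar t\ge\max t_i^*$ and $\bar s\ge\max\ell_i$. This is the counterpart of the usual large starting point in linear programming. Each of the three terms is at most $m\mu_0$, so

$$\chi\le3m+\tfrac12\kappa\|z^0-z^*\|^2.$$

When $\chi=O(m)$, the factor $(m+\chi)^{q/2}$ is $O(m)$ for $p=0$, $O(m^{3/4})$ for $p=1$, and $O(\sqrt m)$ for $p\ge\ln m$. The same exponents occur in the higher-order method of Hung and Ye [9] for linear programs.

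*Remark* (the work per iteration). An iteration needs one factorization of $K$, and one of $Q(t)+\varepsilon I$ for (L2). Each trial step needs $p$ further solves with $K$. In Theorem 4.3, the number of trials per iteration is $O(1+\ln((m+\chi)\Lambda))$ as long as $\mu_k>\delta\mu_0$.

To see this, note that admissibility does not depend on $p$. Lemma 3.1 with $p=1$ thus provides an admissible step with $\rho N_k^2=\sigma\gamma\sqrt{N_k}/400$. Applying (4.9) or (4.12) to this step gives $\sqrt{N_k}\le C(m+\chi)\Lambda^3$. By Lemma 3.1, step 2 needs $O(1+\ln N_k)$ trials.

## 5. The truss design problem.

The problem that motivates [10] is

$$\min_{\alpha,x}\ -\alpha-f^Tx\quad\text{subject to}\quad\tfrac12x^TA_ix+\alpha\le0\quad(1\le i\le m).\tag{5.1}$$

Here $f\neq0$ is the load, the $A_i$ are positive semidefinite, and $\bar A=\sum A_i$ is positive definite. We impose no rank condition on the $A_i$, so multiple loads are included. The multipliers $t_i$ are the bar volumes, and $A(t)=\sum t_iA_i$ is the stiffness matrix.

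Problem (5.1) satisfies Slater's condition and has bounded level sets, so it has a KKT point. We write $\varphi=-v$ for the minimal compliance and put $\nu^2=f^T\bar A^{-1}f$. The following starting point is a rescaled version of the one in [10, section 2.5]:

$$x^0=0,\qquad\alpha_0=-\tfrac12m\nu^2,\qquad s^0=\tfrac12m\nu^2e,\qquad t^0=e/m,\qquad\mu_0=\tfrac12\nu^2.\tag{5.2}$$

**COROLLARY 5.1.** *Apply Algorithm 2.2 with $\kappa=0$ to (5.1), starting from (5.2), and let $0<\delta\le\frac13$. All iterates are feasible for (5.1) and satisfy $e^Tt^k=1$. For all*

$$k\ge C\,m^{(p+2)/(2p+2)}\ln(m/\delta),$$

*each of the quantities*

$$-\alpha_k-f^Tx^k-v,\qquad(s^k)^Tt^k,\qquad\|A(t^k)x^k-f\|^2_{\bar A^{-1}}$$

*lies in $[0,\delta\varphi]$.*

*Proof.* Condition (3.1) holds because $\bar A$ is positive definite and every constraint contains $\alpha$ with coefficient one.

At a KKT point, $e^Tt^*=1$, $A(t^*)x^*=f$, and $\frac12(x^*)^TA(t^*)x^*=-\alpha^*$. Hence $v=\alpha^*=-\varphi$. Since $A(t^*)\preceq\bar A$,

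$$\varphi=\max_x\{f^Tx-\tfrac12x^TA(t^*)x\}\ge\tfrac12\nu^2=\mu_0.$$

Weak duality with $t=e/m$ gives $\varphi\le m\mu_0$. From (4.4) we compute $V_0=m\mu_0+2\varphi$. Thus $\chi\le3m$.

The starting point has zero primal residual. By Theorem 4.3(a), all iterates are feasible, and the first quantity lies in $[0,Cm\mu_k]$. The second is at most $2m\mu_k$.

The row of $B_k$ belonging to $\alpha$ is zero, so (L2) forces the corresponding component of $d^k$ to vanish. That component of $F^k$ is $e^Tt^k-1$, and it is zero for $k=0$. Hence $e^Tt^k=1$ for all $k$, and $A(t^k)\preceq\bar A$.

For $\pi_k=\|A(t^k)x^k-f\|_{\bar A^{-1}}$, test (L2) now gives

$$\pi_{k+1}\le(1-\rho_k)\pi_k+\rho_k\sqrt{m\mu_k},\qquad\pi_0=\sqrt{2\mu_0}.$$

By (4.5), $\pi_k^2\le Cm\mu_k$.

All three quantities are therefore at most $Cm\varphi\,\mu_k/\mu_0$. It remains to apply Theorem 4.3(a) with $\delta/(Cm)$ in place of $\delta$. ∎
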